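# Limits of Uniform Gaussian Process Behaviour in Wide Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews et al. (2018) proved that a wide deep network with Gaussian weights converges to a Gaussian process on any countable set of inputs. The nonlinearity need only be continuous with at most linear growth, and the layers may grow at any rates. We study how far this theorem extends to convergence in the supremum norm. First we find the exact condition on the modulus of continuity. Networks with $D$ hidden layers converge for every nonlinearity with modulus $\omega$ if and only if the $D$-fold composition of $\omega$ passes an integral test. Consequently, for every $D$ there is a bounded continuous nonlinearity that gives convergence at depth $D$ and divergence at depth $D+1$. We then show that a well behaved limit is not enough. For an explicit, arbitrarily small perturbation of any Lipschitz nonlinearity, the Gaussian process has Hölder paths and the network converges to it when the layers are widened one at a time. Yet with two or more hidden layers of common width $n$, the supremum norm grows at least as fast as $\sqrt n/\log\log n$. With two hidden layers of widths $H_1\ge H_2$, convergence holds exactly when $H_2=o((\log\log H_1)^2)$.

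## 1 Introduction

A prior on the weights of a neural network induces a prior on functions. Neal (1996) showed that with one hidden layer this prior becomes Gaussian as the width grows. With several hidden layers there is a choice in how to take the limit. Lee et al. (2018) widen the layers one after another. Matthews et al. (2018) widen them together, and warn that the speed at which one layer approaches its limit might affect the next. Their theorem shows that it does not, as far as finite-dimensional distributions are concerned.

Many questions about a prior involve all inputs at once. Examples are the maximum of a sampled function and the coverage of a simultaneous credible band. These call for convergence in the supremum norm, which Matthews et al. leave open in their Section 2.2. It has since been proved for nonlinearities with a controlled derivative. In this paper we ask what is true under the original assumptions. We find that the depth and the relative widths, which play no part in the original theorem, both become decisive.

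### 1.1 Our contributions

Theorem 4 identifies the moduli of continuity that guarantee convergence in the supremum norm at a given depth. Its positive half holds for all growth rates of the layers and requires no differentiability. Its negative half shows that the condition cannot be weakened. The condition becomes strictly stronger with each additional layer (Corollary 7).

Theorem 6 separates the sequential limit from the simultaneous one. The nonlinearity is explicit, uniformly continuous, and as close as we like to ReLU or tanh. The sequential limit converges at every depth. With two or more hidden layers, the simultaneous limit diverges for each of the three width functions used in the experiments of Matthews et al. At equal widths the divergence is within a factor $\log\log n$ of the fastest that their assumptions allow. For two hidden layers we find the sharp threshold on the relative widths.

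Both theorems carry over to Bayesian posteriors (Corollary 8).

### 1.2 Related work

The closest results are those of Bracale et al. (2021) and Hanin (2023), who prove convergence in spaces of continuous functions. The former assume a Lipschitz nonlinearity and a common width. The latter allows general weights and widths, and assumes an absolutely continuous nonlinearity with polynomially bounded derivative. Rates in function space have been obtained for regular nonlinearities by Eldan et al. (2021), Balasubramanian et al. (2024), Favaro et al. (2025) and Wiederhold et al. (2026). Soto (2024) proves convergence in fractional Sobolev spaces for stable weights. The conditions on the nonlinearity in these works are sufficient conditions.

For finitely many inputs, Yang (2019) relaxes the growth assumption, and Long and Sedghi (2019) give counterexamples with singular or rapidly growing nonlinearities. Garriga-Alonso et al. (2019) discuss the order of limits. We know of no earlier example that satisfies the assumptions of Matthews et al. and for which the order matters.

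Several of our ingredients are classical. With one hidden layer, the positive half of Theorem 4 follows from the central limit theorem of Jain and Marcus (1975). The integral test for a single Gaussian process goes back to Fernique and Dudley (1967), and its necessity to Marcus and Shepp (1970). We use chaining in the form presented by Talagrand (2014), and a selection of frequencies due to Oskolkov (1977). Strassen and Dudley (1969) showed that sums of independent continuous processes can fail the central limit theorem in the supremum norm. Theorem 6 concerns a different phenomenon. There the central limit theorem holds for each layer separately, and fails only when the layers grow together.

## 2 The deep wide limit in the supremum norm

### 2.1 The result for countable input sets

The inputs lie in a closed cube $\mathcal X\subset\mathbb R^M$ of positive side length. A network with hidden widths $H_1,\dots,H_D$ and nonlinearity $\phi$ is given by

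$$f^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad g^{(\mu)}=\phi(f^{(\mu)}),\qquad f^{(\mu+1)}=W^{(\mu+1)}g^{(\mu)}+b^{(\mu+1)},$$

with scalar output $F=f^{(D+1)}$, so that $H_{D+1}=1$. All parameters are independent centred normal variables. The biases have variance $C_b>0$. The weights have variance $C_w>0$ in the first layer and $C_w/H_{\mu-1}$ in layer $\mu\ge2$.

The widths are $H_\mu=h_\mu(n)$ for strictly increasing *width functions* $h_\mu$. We suppress $n$ in the notation, and "with high probability" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line and never depend on the widths.

Let $f_*^{(\mu)}$ be the centred Gaussian process with kernel $K^{(\mu)}$, where

$$K^{(1)}(x,y)=C_b+C_w\,x^\top y,\qquad K^{(\mu+1)}(x,y)=C_b+C_w\,\mathbb E\big[\phi(f_*^{(\mu)}(x))\,\phi(f_*^{(\mu)}(y))\big].$$

Write $F_*=f_*^{(D+1)}$.

**Theorem 1 (Matthews et al., 2018, Theorem 4).** *If $\phi$ is continuous and $|\phi(u)|\le C(1+|u|)$, then for all width functions the finite-dimensional distributions of $F$ converge to those of $F_*$.*

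This is equivalent to convergence in the product topology on every countable input set. Every nonlinearity in this paper satisfies its assumptions.

### 2.2 Definition of uniform convergence

Let $C(\mathcal X)$ carry the supremum norm. Let $F^{[\mu]}$ be the output obtained when the $H_\mu$ coordinates of $f^{(\mu)}$ are replaced by independent copies of $f_*^{(\mu)}$. In law, $F^{[1]}=F$ and $F^{[D+1]}=F_*$.

**Definition 2 (Uniform convergence).** The network *converges uniformly* if $F_*$ has a continuous version and $F\to F_*$ in distribution in $C(\mathcal X)$.

The *sequential limit converges uniformly* if each $f_*^{(\mu)}$ has a continuous version and, for each $\mu\le D$, we have $F^{[\mu]}\to F^{[\mu+1]}$ in distribution in $C(\mathcal X)$ as $H_\mu\to\infty$ with the later widths fixed.

Put $\operatorname{osc}_\delta F=\sup_{|x-y|\le\delta}|F(x)-F(y)|$. Given Theorem 1, the usual tightness criterion (Billingsley, 1999, Section 7) shows that the network converges uniformly if and only if

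$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(\operatorname{osc}_\delta F>\eta)=0\qquad\text{for every }\eta>0.\tag{1}$$

Our positive results pass to any compact input set by restriction. Our negative results use only a line segment of inputs.

### 2.3 The integral test

**Definition 3 (Moduli).** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. A nonlinearity *has modulus* $\omega$ if $|\phi(u)-\phi(v)|\le\omega(|u-v|)$ for all $u,v$. We write $\omega_D$ for the $D$-fold composition of $\omega$, and

$$I_D(\omega)=\int_0^\infty\omega_D\big(e^{-u^2}\big)\,du .$$

**Theorem 4.** *Let $\omega$ be a modulus and let $D\ge1$.*

*(a) If $I_D(\omega)<\infty$, then the network converges uniformly for every nonlinearity with modulus $\omega$ and all width functions.*

*(b) If $I_D(\omega)=\infty$, then there is a bounded nonlinearity with modulus $\omega$ such that $\sup_{\mathcal X}F\to\infty$ in probability for all width functions.*

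We will use three elementary facts. Compositions of moduli are moduli. Every modulus satisfies

$$\omega(s+t)\le\omega(s)+\omega(t),\qquad \min(1,a)\,\omega(t)\le\omega(at)\le\max(1,a)\,\omega(t).\tag{2}$$

Finally, by monotonicity of the integrand,

$$I_D(\omega)<\infty\iff\sum_{k\ge0}2^{k/2}\omega_D\big(2^{-2^k}\big)<\infty.\tag{3}$$

Since $\omega(t)\ge ct$ on bounded intervals, finiteness of $I_D(\omega)$ implies finiteness at all smaller depths.

### 2.4 Dependence on the width functions

In Theorem 4(b) convergence fails because the Gaussian process is itself unbounded. The next example shows that there is a second obstruction.

**Definition 5 (Comb nonlinearity).** Let $\phi_0$ be Lipschitz and let $\varepsilon>0$. For $i\ge1$ put

$$p_i=2^{-10^i},\qquad a_i=\frac{\varepsilon}{i(i+1)},\qquad \chi_i(u)=\max\Big\{0,\;1-\frac{\operatorname{dist}(u,p_i\mathbb Z)}{p_i^2}\Big\}.$$

The *comb nonlinearity* is $\phi=\phi_0+\sum_{i\ge1}a_i\chi_i$.

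The function $\chi_i$, which we call *level* $i$, is a row of narrow teeth with spacing $p_i$. The nonlinearity $\phi$ is uniformly continuous and lies within $\varepsilon$ of $\phi_0$ everywhere.

**Theorem 6.** *Let $\phi$ be a comb nonlinearity.*

*(a) At every depth, $F_*$ has a version with Hölder continuous paths, and the sequential limit converges uniformly.*

*(b) Let $D\ge2$, take any width functions, and put $m=\min_{\mu\le D}H_\mu$ and $H=\max_{\mu\le D}H_\mu$. For every $\delta>0$, with high probability,*

$$\operatorname{osc}_\delta F\ \ge\ \frac{\varepsilon\sqrt{C_w}}{5}\cdot\frac{m}{\sqrt{H_D}\,\log\log H}.$$

*(c) Let $D=2$ and $H_2\le H_1^{3/2}$. Then $\|F\|_\infty=O_P\big(1+\sqrt{H_2}/\log\log H_1\big)$, and the network converges uniformly if and only if*

$$H_2=o\big((\log\log H_1)^2\big).$$

If all widths are proportional to $n$, part (b) gives $\|F\|_\infty\ge c\sqrt n/\log\log n$ with high probability. This covers the identity, largest first and largest last width functions of Matthews et al. By part (c), the order is exact when $D=2$.

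No example can diverge much faster. At equal widths the square weight matrices have operator norm $O_P(1)$, so every nonlinearity allowed by Theorem 1 gives $\|F\|_\infty=O_P(\sqrt n)$.

The proofs are in Sections 5 and 6. We first look at some consequences.

## 3 Specific moduli under recursion

Only the behaviour of a modulus near zero matters. The moduli $t^a$ and $\exp(-(\log 1/t)^a)$, with $0<a<1$, pass the test at every depth. The modulus $(\log 1/t)^{-a}$ passes at depth one exactly when $a>1/2$, and fails at depth two for every $a$. In general the boundary lies at the $D$-th compositional roots of $(\log1/t)^{-1/2}$.

For a concrete case take

$$\phi(u)=\sum_{k\ge1}k^{-2}\cos(2^ku).$$

This has a modulus equal to $C/\log(1/t)$ near zero, so the network with one hidden layer converges uniformly. It also satisfies condition (6) below with $\omega(t)=(\log1/t)^{-2}$ near zero. The proof of Theorem 4(b) therefore shows that with two hidden layers the supremum diverges.

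The transition can be placed at any depth.

**Corollary 7.** *For every $D\ge1$ there is a bounded, uniformly continuous nonlinearity with the following property. For all width functions, networks with at most $D$ hidden layers converge uniformly, and deeper networks satisfy $\sup_{\mathcal X}F\to\infty$ in probability.*

**Proof.** The nonlinearity constructed for Theorem 4(b) depends only on $\omega$. It therefore suffices to find a modulus with $I_D(\omega)<\infty=I_{D+1}(\omega)$.

Choose $0<t_0\le1/8$ with $e^{-1/t_0}\le t_0^{2^D}$. Set $t_k=t_0^{2^k}$ for $k<D$ and $t_{k+D}=e^{-1/t_k}$ for $k\ge0$. By induction, $t_{k+1}\le t_k^2$ for all $k$. Let $\omega(t_{k+1})=t_k$, with $\omega$ linear between these points and constant beyond $t_1$.

For $k\ge1$ the slope on $[t_{k+1},t_k]$ lies between $t_{k-1}/(2t_k)$ and $2t_{k-1}/t_k$. The next slope towards zero is thus at least $1/(2t_k)$, which exceeds $2t_{k-1}/t_k$. Hence $\omega$ is concave.

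On $(0,t_D]$, the function $\omega_D$ is a linear interpolant of the concave function $1/\log(1/t)$. It lies below that function, so $I_D(\omega)<\infty$. On the other hand, at $u=t_k^{-1/2}$ with $k\ge1$,

$$u\,\omega_{D+1}(e^{-u^2})=t_{k-1}/\sqrt{t_k}\ge1.$$

A nonincreasing integrable function is $o(1/u)$, so $I_{D+1}(\omega)=\infty$. ∎

## 4 Comparison of Bayesian deep networks to Gaussian processes

Conditioning on finitely many observations does not remove these effects.

**Corollary 8.** *Suppose the likelihood is a positive, bounded, continuous function of finitely many values of $F$. If the prior converges uniformly, then the posterior converges weakly in $C(\mathcal X)$ to the Gaussian process posterior. The conclusions of Theorems 4(b) and 6(b) also hold under the posterior.*

**Proof.** Write $L$ for the likelihood. Theorem 1 gives $\mathbb EL(F)\to\mathbb EL(F_*)>0$. For the first claim, apply convergence of the prior to $\Phi L$, where $\Phi$ is any bounded continuous functional. For the second, the posterior has density $L/\mathbb EL(F)$ with respect to the prior, and this is bounded uniformly in $n$. Events of vanishing prior probability therefore have vanishing posterior probability. ∎

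## 5 Proof of the integral test

For sufficiency we follow the image of $\mathcal X$ through the network and measure its size by a chaining sum. A narrow Gaussian layer can stretch some short distances by a large factor. This happens only at scales so fine that the dimension of the layer limits the covering numbers, and the two effects compensate. For necessity we build a nonlinearity that attains its modulus at every scale, and follow conditional variances through the kernel recursion.

### 5.1 Sufficiency

On $\mathbb R^m$ we use the norm $|u|_m=(m^{-1}\sum_iu_i^2)^{1/2}$. For a compact subset $T$ of a Euclidean space, let $e_j(T)$ be the least radius such that $2^{2^j}$ closed balls of that radius, with arbitrary centres, cover $T$. For a modulus $\psi$ put

$$J_k(T,\psi)=\sum_{j\ge k}2^{j/2}\psi(e_j(T)).$$

**Lemma 9 (Gaussian layers).** *Let $G$ be a random linear map from a Euclidean space to $\mathbb R^m$, such that the coordinates of $Gv$ are independent $\mathcal N(0,|v|^2)$ variables for each $v$. There is a universal constant $C$ such that, for all compact $T$, all moduli $\psi$ and all $k,\eta\ge0$,*

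$$\mathbb E\,J_{k+1}(GT,\psi)\le C\,J_k(T,\psi),\tag{4}$$

$$\mathbb E\sup_{s,t\in T,\ |s-t|\le\eta}|Gs-Gt|_m\le C\big(2^{k/2}\eta+J_k(T,\mathrm{id})\big).\tag{5}$$

**Proof.** Write $e_j=e_j(T)$ and $\lambda_j=2^{j/2}/\sqrt m$. Let $S_j$ be the set of centres of an optimal cover, and let $\pi_jt$ be a point of $S_j$ nearest to $t$. Let $V_j$ be the set of differences of points of $S_j\cup S_{j+1}$. It has at most $4\cdot2^{2^{j+2}}$ elements.

Let $\Lambda\ge1$ be the least number such that $|Gv|_m\le\Lambda(1+\lambda_j)|v|$ for all $j$ and all $v\in V_j$. Gaussian concentration gives

$$\Pr\big(|Gv|_m>(1+z/\sqrt m)|v|\big)\le e^{-z^2/2}.$$

Hence, for $u\ge4$,

$$\Pr(\Lambda>u)\le\sum_{j\ge0}4\cdot2^{2^{j+2}}e^{-u^22^{j-1}}\le Ce^{-u^2/4},$$

and so $\mathbb E\Lambda\le C$. Since $\pi_jt\to t$ and $|\pi_{j+1}t-\pi_jt|\le2e_j$, every $t\in T$ satisfies

$$|Gt-G\pi_lt|_m\le R_l:=2\Lambda\sum_{j\ge l}(1+\lambda_j)e_j .$$

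If $|s-t|\le\eta$, it follows that $|Gs-Gt|_m\le2R_k+\Lambda(1+\lambda_k)(\eta+2e_k)$. As $1+\lambda_j\le2\cdot2^{j/2}$, this proves (5).

The set $GT$ is covered by $2^{2^l}$ balls of radius $R_l$. By the volume bound in $\mathbb R^m$, each of these is covered by $2^{2^l}$ balls of radius $3R_l2^{-2^l/m}=3R_l2^{-\lambda_l^2}$. Therefore

$$e_{l+1}(GT)\le6\Lambda\sum_{j\ge l}\big(1+2^{-\lambda_l^2}\lambda_j\big)e_j .$$

By (2), the same inequality holds with $\psi$ applied to $e_{l+1}(GT)$ and to each $e_j$. Multiply it by $2^{(l+1)/2}$, sum over $l\ge k$, and use $2^{l/2}\lambda_j=2^{j/2}\lambda_l$. This gives

$$J_{k+1}(GT,\psi)\le C\Lambda\sum_{j\ge k}\psi(e_j)\Big(\sum_{l\le j}2^{l/2}+2^{j/2}\sum_{l\ge0}\lambda_l2^{-\lambda_l^2}\Big).$$

The $\lambda_l$ form a geometric sequence with ratio $\sqrt2$, so the last sum is bounded independently of $m$. Taking expectations proves (4). ∎

**Proof of Theorem 4(a).** If $|u-v|_m=s>0$, then (2) gives $|\phi(u_i)-\phi(v_i)|\le(1+|u_i-v_i|/s)\,\omega(s)$. Consequently

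$$|\phi(u)-\phi(v)|_m\le2\,\omega(|u-v|_m).$$

Let $T_0=\mathcal X$ with the usual norm, and let $T_\mu=g^{(\mu)}(\mathcal X)$ with the norm $|\cdot|_{H_\mu}$. Conditionally on the earlier layers, Lemma 9 applies to $G=W^{(\mu)}/\sqrt{C_w}$. Translation by the bias does not change covering radii. Thus, for every modulus $\psi$,

$$\mathbb E\,J_{k+1}(T_\mu,\psi)\le C\,\mathbb E\,J_{k+1}(GT_{\mu-1},\psi\circ\omega)\le C\,\mathbb E\,J_k(T_{\mu-1},\psi\circ\omega).$$

Iterating gives $\mathbb EJ_{k+\mu}(T_\mu,\mathrm{id})\le CJ_k(\mathcal X,\omega_\mu)$. We have $e_j(\mathcal X)\le C2^{-2^j/M}\le C2^{-2^{j-M}}$. By (2) and (3), for each $\mu\le D$, it follows that $\mathbb EJ_k(T_\mu,\mathrm{id})\to0$ as $k\to\infty$, uniformly over all widths.

Now put

$$\rho_\mu(\delta)=\mathbb E\sup_{|x-y|\le\delta}|f^{(\mu)}(x)-f^{(\mu)}(y)|_{H_\mu}.$$

Then $\rho_1(\delta)\le\sqrt{MC_w}\,\delta$. By (5) and Jensen's inequality,

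$$\rho_{\mu+1}(\delta)\le C2^{k/2}\omega(\rho_\mu(\delta))+C\,\mathbb EJ_k(T_\mu,\mathrm{id}).$$

Let $\delta\to0$ and then $k\to\infty$. Induction on $\mu$ shows that $\rho_{D+1}(\delta)=\mathbb E\operatorname{osc}_\delta F$ tends to zero with $\delta$, uniformly over all widths. This proves (1). ∎

### 5.2 Necessity

Consider a series $\phi(u)=\sum_k\alpha_k\cos(\nu_ku)$, with summable $\alpha_k>0$ and distinct positive integers $\nu_k$. We are interested in the condition

$$\sup_k\alpha_k\min(1,\nu_kt)\ge c\,\omega(t)\qquad(0<t\le1).\tag{6}$$

**Lemma 10 (Extremal nonlinearity).** *If $\omega(t)/t\to\infty$ as $t\to0$, then some series of this form has modulus $\omega$ and satisfies (6).*

The proof is in Appendix A. From now on $\|\cdot\|_q$, for finite $q$, denotes the $L^q$ norm of a random variable.

**Lemma 11 (Lower recursion).** *If $\phi$ is a series satisfying (6), then $\|F_*(x)-F_*(y)\|_2\ge c\,\omega_D(|x-y|)$ for all sufficiently close $x,y\in\mathcal X$.*

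**Proof.** Put $s_\mu=\min_{\lambda\in\mathbb R}\|f_*^{(\mu)}(y)-\lambda f_*^{(\mu)}(x)\|_2$. Since $|y-x|\le|y-\lambda x|+|\lambda-1||x|$,

$$s_1^2=\min_\lambda\big\{C_w|y-\lambda x|^2+C_b(1-\lambda)^2\big\}\ge c|x-y|^2 .$$

The kernels are continuous, so we may take $x,y$ close enough that $s_\mu^2\le\min(1,C_b/2)$ for all $\mu\le D$.

Write $U=f_*^{(\mu)}(x)$ and $V=f_*^{(\mu)}(y)=\lambda U+s_\mu Z$, where $Z$ is standard normal and independent of $U$. The variance of $\lambda U$ is $K^{(\mu)}(y,y)-s_\mu^2\in[C_b/2,C]$. Its density is therefore bounded below on $[0,2\pi]$. The kernel recursion and Parseval's identity give

$$s_{\mu+1}^2\ge C_w\,\mathbb E\operatorname{Var}(\phi(V)\mid U)\ge c\int_0^{2\pi}\operatorname{Var}\phi(a+s_\mu Z)\,da=c\pi\sum_k\alpha_k^2\big(1-e^{-\nu_k^2s_\mu^2}\big).$$

By (6), $s_{\mu+1}\ge c\,\omega(s_\mu)$. Iterate using (2), and note that $\|F_*(x)-F_*(y)\|_2\ge s_{D+1}$. ∎

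The last ingredient is a form of the theorem of Marcus and Shepp (1970). Appendix A includes a proof.

**Lemma 12 (Unboundedness).** *Let $Z$ be a centred Gaussian process on $[0,1]$ with bounded variance. Suppose that $\|Z(s)-Z(t)\|_2\ge\psi(|s-t|)$ for a modulus $\psi$ with $\sum_k2^{k/2}\psi(2^{-2^k})=\infty$. Then there are finite sets $S_N$ such that $\max_{S_N}Z\to\infty$ in probability.*

**Proof of Theorem 4(b).** If $\omega(t)/t$ were bounded then $I_D(\omega)$ would be finite. This ratio is monotone, so Lemma 10 applies. Take the nonlinearity it provides.

By Lemma 11, (2) and (3), Lemma 12 applies to $F_*$ on a short segment, with $\psi=c\,\omega_D$. For any $R$ and $\eta>0$ there is thus a finite set $S\subset\mathcal X$ with $\Pr(\max_SF_*>R)>1-\eta$. Theorem 1 then gives $\liminf_n\Pr(\sup_{\mathcal X}F>R)\ge1-\eta$. ∎

## 6 Proof of the dependence on the width functions

The teeth of the comb are very sparse. If a layer receives Hölder continuous activations, then at any input only boundedly many of its units lie on teeth of a given fine level. The fine levels then contribute little, and the sequential limit converges.

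Different units can, however, use different levels. Successive digits of a single input coordinate can position $m$ units of the first layer independently, each on its own level. The image of a short segment therefore nearly fills an $m$-dimensional box, whose sides are only polynomially small in $H$. This freedom lets us put $m$ units of the next layer wherever we wish on the *same* levels, namely those with index of order $\log\log H$. Their contributions then add without cancellation.

### 6.1 Preliminary estimates

Write $\phi_{<r}=\phi_0+\sum_{i<r}a_i\chi_i$. Since $p_{i+1}=p_i^{10}$,

$$0\le\phi-\phi_{<r}\le\varepsilon/r,\qquad\operatorname{Lip}(\phi_{<r})\le Cp_r^{-1/5}.\tag{7}$$

For $0<t\le p_1$, apply (7) with the largest $r$ such that $p_r\ge t$. This gives

$$|u-v|\le t\quad\Longrightarrow\quad|\phi(u)-\phi(v)|\le Ct^{4/5}+\varepsilon/r\le C/\log\log(1/t).\tag{8}$$

For $H\ge2$ define $r(H)=\lceil\log_{10}\log_2H\rceil+2$, so that

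$$H^{-1000}\le p_{r(H)}\le H^{-100}.\tag{9}$$

Finally, let $U$ be normal with any mean and standard deviation $\tau$. Its density is unimodal, so its sum over any translate of $p\mathbb Z$ is at most $1/p+1/\tau$. Hence

$$\Pr\big(\operatorname{dist}(U,p\mathbb Z)\le\lambda\big)\le2\lambda\,(1/p+1/\tau).\tag{10}$$

In particular, $\Pr(\chi_i(U)\ne0)\le4p_i$ whenever $\tau\ge p_i$.

### 6.2 The lower bound

**Proof of Theorem 6(b).** We assume throughout that $n$ is large. Let $x_0$ be the centre of $\mathcal X$, let $e$ be the first coordinate vector, and put $w_j=W^{(1)}_{j,1}$. For vectors, $\|\cdot\|_\infty$ is the maximum norm.

*Step 1: assigning levels to layers.* Put $r=r(H)$ and $r_\mu=4^{D-\mu}r$. For $2\le\mu\le D$ define

$$S_\mu=\sum_{r_\mu\le i<2r_\mu}a_i\chi_i,\qquad A_\mu=S_\mu(0)=\frac{\varepsilon}{2r_\mu}.$$

The function $S_\mu$ is continuous with period $p_{r_\mu}$. It vanishes somewhere, because $\chi_i$ is nonzero on only a fraction $2p_i$ of a period. It therefore takes every value in $[0,A_\mu]$ on every closed interval of length $p_{r_\mu}$.

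For the first layer put $i_l=r_1+l-1$ and $q_l=p_{i_l}$, for $1\le l\le m+1$. Let $A_1=a_{i_m}$. For $l\le m$, the function $a_{i_l}\chi_{i_l}$ takes every value in $[0,A_1]$ on every closed interval of length $q_l$. All of $A_1,\dots,A_D$ are at least $2H^{-3}$.

*Step 2: splitting the biases.* We realise the hidden biases as sums of independent centred normal variables,

$$b_j^{(1)}=\bar b_j^{(1)}+\sum_{l=1}^{m+1}\xi_{j,l},\qquad b_j^{(\mu)}=\bar b_j^{(\mu)}+\xi_j^{(\mu)}\quad(2\le\mu\le D).$$

Here $\xi_{j,l}$ has standard deviation $q_l$. The variable $\xi^{(\mu)}_j$ has standard deviation $p_{2r_\mu}$ for $j\le m$, and $p_{r_\mu}$ for $j>m$. Such a splitting exists because $C_b>0$. Let $\mathcal F$ be the $\sigma$-algebra generated by all the weights and the variables $\bar b$.

For $2\le\mu\le D$, let $B_\mu$ be the upper left $m\times m$ block of $W^{(\mu)}$. With high probability the following hold:

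1. Every weight has absolute value at most $H$, and $|w_l|\ge H^{-2}$ for all $l\le m$.
2. $\|B_\mu^{-1}z\|_\infty\le H^4\|z\|_\infty$ for all $z$ and $\mu$.
3. Each variable $\xi$ is at most $H$ times its standard deviation in absolute value.

Items 1 and 3 follow from union bounds. For item 2, consider a standard Gaussian $m\times m$ matrix. The length of a row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$, so all rows have length at most $H^2$ with probability at least $1-1/H$. Rescaling gives the bound $\sqrt{H/C_w}\,H^2\sqrt m\le H^4$.

Items 1 and 2 define an $\mathcal F$-measurable event, on which we carry out the construction. Item 3 is used only to bound errors, and we do not condition on it.

*Step 3: choosing targets, from the output backwards.* Define reference values by $\bar f^{(1)}=W^{(1)}x_0+\bar b^{(1)}$ and

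$$\bar g_j^{(\mu)}=\phi_{<r_\mu}(\bar f_j^{(\mu)})+\tfrac12A_\mu\mathbf 1[j\le m]\quad(\mu\le D),\qquad \bar f^{(\mu+1)}=W^{(\mu+1)}\bar g^{(\mu)}+\bar b^{(\mu+1)}\quad(\mu<D).$$

Fix a sign $\sigma\in\{-1,1\}$ and put $t_j^{(D)}=\tfrac12\sigma A_D\operatorname{sign}(W_j^{(D+1)})$ for $j\le m$.

Suppose that $\mu\ge2$ and that $t^{(\mu)}\in\mathbb R^m$ has been defined with $\|t^{(\mu)}\|_\infty\le A_\mu/2$. For $j\le m$, let $z_j^{(\mu)}$ be the least number in $[0,p_{r_\mu}]$ such that

$$S_\mu\big(\bar f_j^{(\mu)}+z_j^{(\mu)}\big)=\tfrac12A_\mu+t_j^{(\mu)}.\tag{11}$$

Put $t^{(\mu-1)}=B_\mu^{-1}z^{(\mu)}$. By (9), $\|t^{(\mu-1)}\|_\infty\le H^4p_{r_\mu}\le A_{\mu-1}/2$, so the recursion continues down to $t^{(1)}$.

Extend each $t^{(\mu)}$ by zeros to $\mathbb R^{H_\mu}$. These vectors are $\mathcal F$-measurable, and

$$(W^{(\mu)}t^{(\mu-1)})_j=z_j^{(\mu)}\ \ (j\le m),\qquad|(W^{(\mu)}t^{(\mu-1)})_j|\le H^6p_{r_\mu}\ \ (j>m).\tag{12}$$

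We will find an input $x$ such that, with high probability,

$$\big\|g^{(\mu)}(x)-\bar g^{(\mu)}-t^{(\mu)}\big\|_\infty\le p_{r_\mu}^{1/2}\qquad(1\le\mu\le D).\tag{13}$$

*Step 4: choosing the input.* Start from $u_{j,0}=\bar f_j^{(1)}$. For $l=1,\dots,m$ in turn, let $y_l$ be the least number in $[0,q_l/|w_l|]$ such that

$$a_{i_l}\chi_{i_l}\big(u_{l,l-1}+\xi_{l,l}+w_ly_l\big)=\tfrac12A_1+t_l^{(1)},$$

and put $u_{j,l}=u_{j,l-1}+\xi_{j,l}+w_jy_l$ for every $j\le H_1$. Finally put

$$u_{j,m+1}=u_{j,m}+\xi_{j,m+1},\qquad x=x_0+(y_1+\dots+y_m)e.$$

Then $f_j^{(1)}(x)=u_{j,m+1}$, and $|x-x_0|\le2H^2q_1\to0$.

If $l\le m$ and $j\ne l$, then $\xi_{j,l}$ is independent of $(u_{j,l-1},w_j,y_l)$. By (10), we have $\operatorname{dist}(u_{j,l},q_l\mathbb Z)>2q_l^2$ except with probability at most $8q_l$. In the same way, $\xi_{j,m+1}$ ensures that for each $i\ge i_{m+1}$ we have $\chi_i(u_{j,m+1})=0$ except with probability at most $4p_i$. Summed over all $j$, $l$ and $i$, these probabilities are at most $CHq_1\to0$.

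By items 1 and 3,

$$|u_{j,m+1}-u_{j,l}|\le4H^3q_{l+1}\qquad(0\le l\le m),$$

and this is at most $q_l^9$ when $l\ge1$. The later steps therefore cannot move a unit $j\ne l$ onto a tooth of level $i_l$.

It follows that, with high probability, every level $i\ge r_1$ vanishes at $f^{(1)}_j(x)$, apart from level $i_j$ when $j\le m$. That level contributes $\frac12A_1+t_j^{(1)}$, with error at most $\varepsilon q_j^{7}$. By (7), $\phi_{<r_1}(f_j^{(1)}(x))$ is within $CH^3q_1^{4/5}$ of $\phi_{<r_1}(\bar f_j^{(1)})$. By (9) the total error is at most $q_1^{1/2}$, which is (13) for $\mu=1$.

*Step 5: propagating forwards.* Let $2\le\mu\le D$. The vector $\xi^{(\mu)}$ is independent of $\mathcal F$ and $g^{(\mu-1)}(x)$ jointly. By (10), outside an event of probability at most $CHp_{r_\mu}$,

$$g_j^{(\mu)}(x)=\phi_{<2r_\mu}(f_j^{(\mu)}(x))\ \ (j\le m),\qquad g_j^{(\mu)}(x)=\phi_{<r_\mu}(f_j^{(\mu)}(x))\ \ (j>m).$$

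Suppose also that (13) holds at layer $\mu-1$. Since $p_{r_{\mu-1}}^{1/2}\le p_{2r_\mu}$, equation (12) and items 1 and 3 give

$$|f_j^{(\mu)}(x)-\bar f_j^{(\mu)}-z_j^{(\mu)}|\le2H^2p_{2r_\mu}\ \ (j\le m),\qquad|f_j^{(\mu)}(x)-\bar f_j^{(\mu)}|\le3H^6p_{r_\mu}\ \ (j>m).$$

For $j\le m$ we combine (7), (11) and the identity $\phi_{<2r_\mu}=\phi_{<r_\mu}+S_\mu$ to obtain

$$|g_j^{(\mu)}(x)-\bar g_j^{(\mu)}-t_j^{(\mu)}|\le CH^2p_{2r_\mu}^{4/5}+Cp_{r_\mu}^{4/5}.$$

For $j>m$, (7) bounds the same quantity by $CH^6p_{r_\mu}^{4/5}$. By (9), both bounds are at most $p_{r_\mu}^{1/2}$. This proves (13) by induction.

*Step 6: the output.* Let $x^+$ and $x^-$ be the inputs obtained from the two signs $\sigma$. Their distance tends to zero, and they share the reference value $\bar g^{(D)}$. By (13), with high probability,

$$F(x^+)-F(x^-)\ge\frac{\varepsilon}{2r}\sum_{j\le m}|W_j^{(D+1)}|-2H^2p_r^{1/2}.$$

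By the law of large numbers, the sum is at least $\frac12m\sqrt{C_w/H_D}$ with high probability. For large $H$ we have $r\le\log\log H$. The subtracted term is at most $2H^{-48}$, which is negligible in comparison. The result follows. ∎

### 6.3 The upper bounds

Call a sequence of continuous processes $u$ on $\mathcal X$ *regular with exponent* $\beta\in(0,1]$ if, for every $q\ge2$ and uniformly along the sequence,

$$\|u(x)\|_q\le C_q,\qquad\|u(x)-u(y)\|_q\le C_q|x-y|^\beta\qquad(x,y\in\mathcal X).$$

By Kolmogorov's continuity theorem, the Hölder norms of order $\beta/2$ then have bounded expectation.

**Lemma 13 (One layer with regular activations).** *Let $H\to\infty$. Suppose that, conditionally on a $\sigma$-algebra $\mathcal G$, the processes $u_1,\dots,u_H$ are independent and identically distributed centred Gaussian processes with variance at least $C_b$ everywhere. Suppose that $u_1$ is regular with exponent $\beta$. Let $v_1,\dots,v_H$ be independent $\mathcal N(0,C_w/H)$ variables, independent of the $u_j$ and $\mathcal G$. Put $r=r(H)$. Then:*

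*(i) The process $\sum_jv_j\phi_{<r}(u_j)$ is regular with exponent $\beta/800$.*

*(ii) With high probability, $\sup_x\sum_j(\phi-\phi_{<r})(u_j(x))\le C$.*

*(iii) The process $\sum_jv_j\phi(u_j)$ satisfies (1) and has supremum norm $O_P(1)$.*

The proof is in Appendix B. It also establishes that, for jointly normal $U,V$ with variances at least $C_b$,

$$\|\phi(U)-\phi(V)\|_2\le C(s+s^{1/5}),\qquad s=\|U-V\|_2.\tag{14}$$

**Proof of Theorem 6(a).** By (14) and induction,

$$\|f_*^{(\mu)}(x)-f_*^{(\mu)}(y)\|_2\le C|x-y|^{5^{1-\mu}}.$$

These processes are Gaussian, so they have regular versions with Hölder continuous paths.

Now fix $\mu$ and the later widths. Apply Lemma 13 with $H=H_\mu$, taking the $u_j$ to be independent copies of $f_*^{(\mu)}$. By (iii), each of the $H_{\mu+1}$ activations of the next layer is tight in $C(\mathcal X)$. By the classical multivariate central limit theorem, their joint finite-dimensional distributions converge to those of independent copies of $f_*^{(\mu+1)}$. They therefore converge in distribution in $C(\mathcal X)^{H_{\mu+1}}$. The remaining layers act continuously on this space and have independent parameters, so $F^{[\mu]}\to F^{[\mu+1]}$. ∎

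**Proof of Theorem 6(c).** Truncate the nonlinearity in the first layer only, and put

$$\tilde f=W^{(2)}\phi_{<r(H_1)}(f^{(1)})+b^{(2)},\qquad\tilde F=W^{(3)}\phi(\tilde f)+b^{(3)}.$$

By Lemma 13(i), applied to the first layer, the coordinates of $\tilde f$ are regular. Given the first layer, they are independent and identically distributed centred Gaussian processes with variance at least $C_b$. Lemma 13(iii), applied to the second layer, now shows that $\tilde F$ satisfies (1) and that $\|\tilde F\|_\infty=O_P(1)$.

The matrix $W^{(2)}$ has at most $H_1^{5/2}$ entries, so with high probability each is at most $H_1^{-2/5}$ in absolute value. Lemma 13(ii) then gives $\max_j\|f_j^{(2)}-\tilde f_j\|_\infty\le H_1^{-1/3}$ with high probability. On this event, (8) yields

$$\|F-\tilde F\|_\infty\le\frac{C}{\log\log H_1}\sum_j|W_j^{(3)}|=O_P\Big(\frac{\sqrt{H_2}}{\log\log H_1}\Big).$$

This proves the bound on $\|F\|_\infty$. It also proves (1) for $F$ when $H_2=o((\log\log H_1)^2)$.

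Conversely, suppose that $H_2\ge c(\log\log H_1)^2$ along a subsequence. Where $H_2\le H_1$, the lower bound in part (b) is at least a positive constant. Where $H_1<H_2\le H_1^{3/2}$, it is at least $cH_1^{1/4}/\log\log H_1$. These bounds do not depend on $\delta$, so (1) fails. ∎

## 7 Conclusions

On finite sets of inputs, the Gaussian process limit of Matthews et al. holds at every depth and for every choice of width functions. Under the same assumptions, neither statement survives in the supremum norm. The modulus of continuity that guarantees convergence is determined by an integral test that tightens with each layer. Even when the limit has Hölder paths and the sequential limit converges, the first layer may need to be doubly exponentially wide in the square root of the second layer's width.

The nonlinearities in common use are Lipschitz and pass the test at every depth. Theorem 6 shows, however, that their uniform convergence is not stable under small uniform perturbations. Nor can it be inferred from regularity of the kernel together with a central limit theorem for each layer.

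We have found the sharp threshold on the widths only for two hidden layers with $H_2\le H_1^{3/2}$. The other cases remain open, as does a characterisation of the individual nonlinearities, rather than the moduli, that give uniform convergence.

## Appendix A. Details of the proof of Theorem 4

**Proof of Lemma 10.** Put $\nu_1=1$ and write $\gamma_k=\omega(1/\nu_k)$. Let $\nu_{k+1}$ be the least integer $\nu>\nu_k$ such that

$$\omega(1/\nu)\le\gamma_k/2\qquad\text{and}\qquad\nu\,\omega(1/\nu)\ge2\nu_k\gamma_k.$$

It exists because $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. Take $\alpha_k=\gamma_k/6$.

Let $1/\nu_{k+1}<t\le1/\nu_k$. Since $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing,

$$\max(\gamma_{k+1},\nu_k\gamma_kt)\le\omega(t)\le\min(\gamma_k,\nu_{k+1}\gamma_{k+1}t).$$

Summing two geometric series gives

$$\sum_j\gamma_j\min(2,\nu_jt)\le2\nu_k\gamma_kt+4\gamma_{k+1}\le6\,\omega(t).$$

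For $t>1$ the sum is at most $4\gamma_1\le4\omega(t)$. Hence $\phi$ has modulus $\omega$.

The integer $\nu'=\nu_{k+1}-1$ violates at least one of the two defining inequalities. Moreover $\gamma_{k+1}\ge\omega(1/\nu')/2$ and $\nu_{k+1}\gamma_{k+1}\le2\nu'\omega(1/\nu')$. So either $\gamma_{k+1}\ge\gamma_k/4$, or $\nu_{k+1}\gamma_{k+1}\le4\nu_k\gamma_k$.

In the first case $\gamma_{k+1}\min(1,\nu_{k+1}t)\ge\omega(t)/4$. In the second, $\gamma_k\min(1,\nu_kt)\ge\omega(t)/4$. This proves (6). ∎

**Proof of Lemma 12.** Put $\delta_k=2^{-2^k}$ and $c_k=\psi(\delta_{k+1})-\psi(\delta_{k+2})\ge0$. Let $S_N\subset[0,1]$ consist of the points

$$t=\sum_{k=2}^N2d_k\delta_{k+1},\qquad d_k\in\{0,\dots,2^{2^k-2}-1\}.$$

The $k$-th term is less than $\delta_k/2$. Two points whose digits first differ at position $k$ are therefore at distance at least $2\delta_{k+1}-\frac12\sum_{j>k}\delta_j\ge\delta_{k+1}$.

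Attach an independent standard normal variable $\zeta(d_2,\dots,d_k)$ to each string of digits, and put

$$Y(t)=\sum_{k=2}^Nc_k\,\zeta(d_2,\dots,d_k).$$

If $s$ and $t$ first differ at position $k$, then

$$\|Y(s)-Y(t)\|_2\le\sqrt2\sum_{j\ge k}c_j=\sqrt2\,\psi(\delta_{k+1})\le\sqrt2\,\|Z(s)-Z(t)\|_2 .$$

The Sudakov–Fernique inequality states that, of two centred Gaussian vectors, the one with uniformly larger increment variances has the larger expected maximum (see Vershynin, 2018). We apply it, and then choose the digits greedily. Since the expected maximum of $L$ independent standard normals is at least $c\sqrt{\log L}$,

$$\sqrt2\,\mathbb E\max_{S_N}Z\ge\mathbb E\max_{S_N}Y\ge c\sum_{k=2}^N2^{k/2}c_k.$$

The right side diverges as $N\to\infty$, because

$$\infty=\sum_{k\ge2}2^{k/2}\psi(\delta_{k+1})=\sum_{k\ge2}2^{k/2}\sum_{j\ge k}c_j\le C\sum_{j\ge2}2^{j/2}c_j.$$

The variance of the maximum of a Gaussian vector is at most the largest variance of a coordinate. Chebyshev's inequality completes the proof. ∎

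## Appendix B. Details of the proof of Theorem 6

We first prove (14). By (10), $\|\chi_i(U)\|_2\le Cp_i^{1/2}$, and likewise for $V$. Since $\chi_i$ has Lipschitz constant $p_i^{-2}$,

$$\|\chi_i(U)-\chi_i(V)\|_2\le\min\big(Cp_i^{1/2},\,sp_i^{-2}\big)\le\big(Cp_i^{1/2}\big)^{4/5}\big(sp_i^{-2}\big)^{1/5}\le Cs^{1/5}.$$

Summing with weights $a_i$ and adding the contribution of $\phi_0$ gives (14). The same bound holds for every $\phi_{<r}$, with a constant independent of $r$.

**Proof of Lemma 13.** (i) Write $Y=\sum_jv_j\phi_{<r}(u_j)$. Given the $u_j$, the variable $Y(x)$ is centred normal. Since $|\phi_{<r}(u)|\le C(1+|u|)$, it follows that $\|Y(x)\|_q\le C_q$.

For the increments, put

$$\Delta=\phi_{<r}(u_1(x))-\phi_{<r}(u_1(y)),\qquad s^2=\mathbb E\big[(u_1(x)-u_1(y))^2\mid\mathcal G\big].$$

Let $\|\cdot\|_{q,\mathcal G}$ denote the conditional $L^q$ norm. By (14), (7) and (9),

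$$\|\Delta\|_{2,\mathcal G}\le C(s+s^{1/5}),\qquad\|\Delta\|_{q,\mathcal G}\le C_q\big(s+\min(1,H^{200}s)\big).$$

The inequality of Rosenthal (1970) states that independent, identically distributed, centred variables satisfy, for $q\ge2$,

$$\Big\|H^{-1/2}\sum_{j\le H}X_j\Big\|_q\le C_q\big(\|X_1\|_2+H^{1/q-1/2}\|X_1\|_q\big).$$

We apply it conditionally on $\mathcal G$ with $q\ge4$. Using $H^{-1/4}\min(1,H^{200}s)\le s^{1/800}$, we obtain

$$\|Y(x)-Y(y)\|_{q,\mathcal G}\le C_q\big(s+s^{1/800}\big).$$

By Jensen's inequality, $\|s\|_q\le\|u_1(x)-u_1(y)\|_q\le C_q|x-y|^\beta$. Taking unconditional norms proves (i).

(ii) By Kolmogorov's theorem and Markov's inequality, with probability at least $1-C/H$ every $u_j$ has Hölder seminorm of order $\beta/2$ at most $H^2$.

Fix a level $i\ge r$ and write $p=p_i\le H^{-100}$. Take a deterministic $p^{6/\beta}$-net of $\mathcal X$ with at most $Cp^{-6M/\beta}$ points. On the event above, moving from any $x$ to its nearest net point changes each $u_j$ by at most $H^2p^3\le p^2$.

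Let $k=\lceil12M/\beta\rceil+2$. Suppose that at some input, $k$ units have $\chi_i(u_j(x))\ne0$. Then at some net point, $k$ units lie within $2p^2$ of $p\mathbb Z$. By conditional independence and (10), for large $H$ this has probability at most

$$Cp^{-6M/\beta}(CHp)^k\le Cp^{k/2-6M/\beta}\le Cp.$$

The sum of these probabilities over $i\ge r$ tends to zero. So with high probability, at every input and every level $i\ge r$, fewer than $k$ units lie on a tooth. The sum in (ii) is then at most $k\sum_{i\ge r}a_i\le k\varepsilon$.

(iii) By (ii), with high probability $\sum_jv_j\phi(u_j)$ is uniformly within $C\max_j|v_j|$ of $Y$. This maximum tends to zero in probability. By (i), $Y$ has a Hölder norm of bounded expectation. Both claims follow. ∎
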